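# Learning Treatment Effects in Panels under Arbitrary Assignment Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an $n\times n$ panel whose untreated outcomes are a low-rank matrix plus Gaussian noise. The treatment matrix $Z$ is chosen period by period by an unknown algorithm that reads past outcomes. The algorithm may be deterministic, have unlimited memory, and couple all units. We show that the cost of this feedback is governed by one number: the Fisher information $J$, per unit, that the algorithm holds about the factor loadings from sources outside the panel. Under an identification condition on $Z$, least squares recovers the average treatment effect with error of order $(\sqrt{\log\log n}+\sqrt{\min(J,n)})/\|Z\|_F$. The dependence on $J$ is minimax optimal for $J\le n^{1-\epsilon}$. When the loadings come from an unknown smooth density and the algorithm has no private information about them, an explicit empirical Bayes correction gives an asymptotically normal estimator. It has the standard error of a pattern fixed in advance, and it is optimal even among estimators that know the algorithm. No propensity scores, overlap or mixing conditions are needed.

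## 1 Introduction

A retailer ranks its stores every week and runs a promotion at those near the bottom. Some of these stores are there through bad luck and would have recovered anyway, so a naive analysis credits their recovery to the promotion. This is Ashenfelter's (1978) dip. On a modern platform the rule is a large, changing and often deterministic piece of software, which the analyst cannot hope to model.

Farias, Li and Peng (2021), henceforth FLP, made such rules the motivation for a theory of low-rank panels with general treatment patterns. Their error bound remains valid under feedback, but it contains the term $|\langle P_{T^\perp}E,Z\rangle|/\|Z\|_F^2$, where $E$ is the noise and $T$ is the tangent space of the low-rank matrix. This term has the ideal order $1/\|Z\|_F$ when $Z$ is independent of $E$. Under feedback it can be $\sqrt n$ times larger. Their normal limit is proved for fixed patterns. Two questions therefore remain in the motivating setting: when is the ideal rate attainable, and how does one form a confidence interval?

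### 1.1 An (Informal) Problem Statement

We observe $Z$ and $O=M+E+\mathcal T\circ Z$, where $M$ has low rank and $\mathcal T$ holds the treatment effects. The target is the average treatment effect on the treated (ATT),
$$\tau^*=\langle \mathcal T,Z\rangle/\|Z\|_F^2 .$$
Each column of $Z$ is an arbitrary function of earlier outcomes and of side information that the analyst never sees.

An algorithm that knows $M$ can subtract it from the outcomes and select on pure noise. An algorithm that must learn $M$ from the panel cannot tell a weak store from an unlucky one any better than the analyst can. We quantify this difference.

### 1.2 Our Contributions

- *The price of feedback.* For bounded $J$, least squares attains the ideal rate, up to $\sqrt{\log\log n}$, under every algorithm whose pattern identifies the effect (Theorem 1). Private information costs a factor $\sqrt J$, and no estimator avoids this cost (Proposition 1).
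- *Inference without modeling the algorithm.* Feedback still leaves a bias of the order of the standard error. We find that bias and remove it. The corrected estimator is asymptotically normal and is optimal for each algorithm separately (Theorem 2).
- *General patterns and effects.* For factors in general position, it suffices that the untreated entries form a well-connected graph (Proposition 2). If the algorithm reads only untreated outcomes, the effects $\mathcal T_{it}$ may be completely arbitrary.

### 1.3 Related Literature

Most inference for low-rank panels assumes a pattern that is exogenous to the noise (Bai 2009; Armstrong, Weidner and Zeleneev 2022). Corrections for feedback descend from Nickell (1981) and restrict its dependence across units and time, as in Moon and Weidner (2017). Arkhangelsky and Hirshberg (2023) allow selection on both loadings and past shocks. They permit richer noise than we do, but assume simultaneous adoption, independent units and overlap. Bonhomme (2025) and Botosaru and Liu (2026) obtain identification when feedback does not depend on unit heterogeneity. We use the same factorization of the likelihood.

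In adaptive experiments, inference usually rests on known propensities (Hadad et al. 2021) or a stable design (Lai and Wei 1982). Arbitrary adaptivity can inflate the error in one coordinate by the square root of the dimension (Khamaru et al. 2021). Lin et al. (2023) reduce this cost by limiting the number of adaptive coordinates. Here every coordinate is adaptive, and we limit prior knowledge instead.

It is classical that posteriors are unaffected by selection. Woodroofe (1989) used this to obtain coverage averaged over the parameter in sequential designs. Efron (2011) used it to correct selection bias by Tweedie's formula, and Du, Nair and Janson (2025) prove a Bernstein–von Mises theorem for adaptive data. In our bilinear model there are about $2nr$ nuisance parameters, and their unknown distribution affects the limit law. Our change of variables follows the approach of Castillo and Rousseau (2015), and our score estimator follows Bickel (1982).

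## 2 Model and Algorithm

As in FLP, the panel is square. Let $M=UV^\top$, where $U,V\in\mathbb R^{n\times r}$ have rows $u_i$ (loadings) and $v_t$ (time factors). The rank $r$ is fixed and known. The entries of $E$ are i.i.d. $\mathcal N(0,\sigma^2)$, with $\sigma$ fixed and unknown. Write $N=\|Z\|_F$, and let $Z_t$ be column $t$ of $Z$. We treat two settings together.

- **(C) Constant effect.** Here $\mathcal T_{it}=\tau^*$. Let $\Omega$ be the all-ones matrix and $P$ the orthogonal projection onto the span of $Z$.
- **(H) Heterogeneous effects.** Here $\mathcal T$ is an arbitrary random matrix. Let $\Omega_{it}=1-Z_{it}$ and $PX=Z\circ X$.

In both settings put $Q=I-P$. Let $T=\{AV^\top+UB^\top\}$ be the tangent space at $M$.

**Definition 1 (Assignment algorithm).** There is a random element $S$, the side information, such that each $Z_t$ is a measurable function of $S$ and the first $t-1$ columns of $Z$ and $\Omega\circ O$. The noise is independent of $(S,U,V)$ in (H), and of $(S,U,V,\tau^*)$ in (C).

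The algorithm may change with $n$, and any randomization is part of $S$. In (C) it reads all past outcomes. In (H) it reads the untreated ones, which covers simultaneous adoption, roll-outs that rank the waiting units, and triggers computed from baseline sales.

**Definition 2 (Prior information).** Let $p$ be the conditional density of $U$ given $(S,V)$, and also given $\tau^*$ in (C). If $p$ is positive and continuously differentiable, set
$$J=n^{-1}\,\mathbb E\|\nabla\log p(U)\|_F^2 .$$
Otherwise set $J=\infty$.

For example, fix any $U_0$ and $V$, both known to the algorithm, and perturb each entry of $U_0$ by independent $\mathcal N(0,\rho^2)$ noise. Then $J=r/\rho^2$. So bounded $J$ permits arbitrary confounding down to a fixed resolution.

### 2.1 A Feedback-Corrected Estimator

*Step 1: least squares.* Let $M_0$ be a starting point computed from $Z$ and $\Omega\circ O$. Run $2\lceil\log^2n\rceil$ steps of the usual imputation iteration
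$$M_{k+1}=\mathrm{SVD}_r\big(M_k+Q(O-M_k)\big),$$
where $\mathrm{SVD}_r$ is the best rank-$r$ approximation. Call the result $\hat M$, and put $\hat\tau=\langle Z,O-\hat M\rangle/N^2$.

*Step 2: weights.* Write $\hat M=\hat U\hat V^\top$ with $\hat U^\top\hat U=nI$. Solve the following linear system for $A,B\in\mathbb R^{n\times r}$, with rows $a_i$ and $b_t$:
$$W=Z-\Omega\circ(A\hat V^\top+\hat UB^\top),\qquad W\hat V=0,\quad W^\top\hat U=0,\quad \hat V^\top B=0. \tag{1}$$

*Step 3: correction.* Let $\hat p$ be the Gaussian kernel density estimate from $\hat u_1,\dots,\hat u_n$ with bandwidth $h=1/\log n$. Put $\hat\Lambda_i=\sum_t\Omega_{it}\hat v_t\hat v_t^\top$ and
$$\hat s=\frac{\nabla\hat p}{\hat p+h},\qquad \hat\kappa=\sum_{i,t}\Omega_{it}\,b_t^\top\hat\Lambda_i^{-1}\hat v_t,\qquad \hat\sigma^2=\frac{\|Q(O-\hat M)\|_F^2}{\|\Omega\|_F^2}.$$
The estimator and its standard error are
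$$\tau^c=\frac{\langle W,O\rangle+\hat\sigma^2\big(\hat\kappa-\sum_ia_i^\top\hat s(\hat u_i)\big)}{\langle W,Z\rangle},\qquad \mathrm{se}=\frac{\hat\sigma\|W\|_F}{\langle W,Z\rangle}. \tag{2}$$

In (C) we have $W=P_{\hat T^\perp}Z$ and $\hat\kappa=0$, where $\hat T$ is the tangent space at $\hat M$. The ratio $\langle W,O\rangle/\langle W,Z\rangle$ is then FLP's de-biasing formula. The sum over $i$ is a Tweedie correction for regression to the mean.

## 3 Theoretical Guarantees

### 3.1 Assumptions

**Assumption 1 (Identification).** For some $c>0$, with probability tending to one, $Z\neq0$ and:

(a) all singular values of $U$ and $V$ lie in $[c\sqrt n,\sqrt n/c]$;

(b) $\|Q\Delta\|_F\ge c\|\Delta\|_F$ for all $\Delta\in T$.

In addition, $\|M_0-M\|_F=o_P(n)$.

In (C), part (b) says that $\|P_{T^\perp}Z\|_F\ge cN$. Section 3.4 gives primitive conditions and constructs $M_0$. The next assumption is needed only for inference. The *score* of a density is the gradient of its logarithm.

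**Assumption 2 (Smooth factors).** The variables $u_1,\dots,u_n,v_1,\dots,v_n,S$, together with $\tau^*$ in (C), are independent. All except $S$ have positive densities with uniformly Lipschitz scores. The $u_i$ and $v_t$ have uniformly bounded fourth moments, and are normalized so that $n^{-1}\sum_i\mathbb Eu_iu_i^\top=I$. Finally, $N\to\infty$ in probability.

These densities are unknown to the analyst, may all differ, and may be known to the algorithm. In particular, the algorithm may exploit trends and seasonality in the means of the $v_t$.

### 3.2 A Rate-Optimal Guarantee

**Theorem 1 (Error rate).** Under Assumption 1, in either setting and for every assignment algorithm,
$$|\hat\tau-\tau^*|=O_P\!\left(\frac{\sqrt{\log\log n}+\sqrt{\min(J,n)}}{\|Z\|_F}\right).$$
If $\|Z\|_F$ is within constant factors of a deterministic sequence, $\sqrt{\log\log n}$ may be replaced by $1$.

For dense patterns the rate moves from $1/n$ to $1/\sqrt n$ as $J$ grows. The dependence on $J$ cannot be improved, even for the simplest design.

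**Proposition 1 (Minimax lower bound).** Fix $\epsilon>0$. There is $c_\epsilon>0$ such that the following holds for all large even $n$ and all $1\le J\le n^{1-\epsilon}$. There are two instances with prior information $J$, $r=\sigma=1$, a constant effect and simultaneous adoption, such that every estimator based on $(O,Z)$ errs by at least $c_\epsilon\sqrt J/n$ with probability at least $1/3$ on one of them. Both instances have $\|Z\|_F\asymp n$ and satisfy Assumption 1, in either setting, with absolute constants.

### 3.3 Asymptotic Normality

**Theorem 2 (Inference).** Let Assumptions 1 and 2 hold, in either setting and for any assignment algorithm.

(a) If the $u_i$ share a density $\pi$ that does not depend on $n$, then
$$(\tau^c-\tau^*)/\mathrm{se}\ \Rightarrow\ \mathcal N(0,1).$$

(b) In the situation of (a), let $\tilde\tau$ be any estimator. It may use $S$, the algorithm, $\sigma$ and all the densities. Then for every $x>0$,
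$$\limsup_n\mathbb P\big(|\tilde\tau-\tau^*|\le x\cdot\mathrm{se}\big)\le\mathbb P\big(|\mathcal N(0,1)|\le x\big).$$
In (H), this is asserted for the choice of effects made in Section 4.1.

(c) If the densities of the $u_i$ differ, then for any $\bar J\ge J$ the interval
$$\frac{\langle W,O\rangle+\hat\sigma^2\hat\kappa}{\langle W,Z\rangle}\ \pm\ \left(1.96\,\mathrm{se}+\frac{\hat\sigma^2\sqrt{n\bar J}\,\|A\|_F}{\langle W,Z\rangle}\right)$$
has asymptotic coverage at least 95%. Its length is $O_P((1+\sqrt{\bar J})/\|Z\|_F)$.

In (C), parts (a) and (c) also hold for a fixed $\tau^*$, provided $\|W\|_F/w_n\to1$ in probability for some deterministic $w_n$.

In (C), the standard error is asymptotically $\sigma/\|P_{T^\perp}Z\|_F$, exactly as FLP find for a fixed pattern. Part (c) covers feedback combined with unobserved selection on the loadings. Probabilities are taken over the factors as well as the noise.

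The correction matters for ordinary rules. In (C), take $r=1$, $u_i\sim\mathcal N(0,1)$ and $v_t\sim\mathcal N(1,1)$. In the second half of the panel, treat the units whose first-half average was negative. Then $\sum_ia_i\hat s(\hat u_i)\sim n/(4\sqrt{2\pi})$ and $\|W\|_F^2\sim\frac38(\frac12-\frac1{2\pi})n^2$. The uncorrected $t$-statistic is therefore centered near $0.28\,\sigma$, however large $n$ is.

### 3.4 Applicability of the Identification Condition

In (C), FLP's convex program supplies $M_0$ under their conditions. The following result applies to both settings.

**Proposition 2.** Suppose that for some constants $C_0,\gamma>0$, the following hold with probability tending to one.

(i) $\sum_i\|u_i\|^4\le C_0n$. For every unit vector $x$ and every $\eta\ge n^{-1/4}$, at most $C_0\eta n$ units have $|u_i^\top x|<\eta$. The same holds for the $v_t$.

(ii) $\sum_{i,t}(1-Z_{it})(f_i-g_t)^2\ge\gamma\sum_{i,t}(f_i-g_t)^2$ for all $f,g\in\mathbb R^n$.

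Then Assumption 1 holds, with an $M_0$ computable in time $n^{2+o(1)}$ given $C_0$.

Condition (i) does not involve the algorithm. By the Vapnik–Chervonenkis inequality, it holds for independent rows with bounded fifth moments whose one-dimensional projections have uniformly bounded densities.

Condition (ii) is a spectral gap for the bipartite graph of untreated entries, and it can be checked from $Z$. It holds whenever a fixed fraction of units and a fixed fraction of periods are free of treatment, whatever happens elsewhere. Lei and Ross (2023) use a related connectivity condition in short panels.

## 4 Proof of Theorem 1

We split the error of $\hat M$ into a part due to time factors and a part due to loadings. The first is controlled by martingales. The second is exposed to feedback, and we control it by conditioning on the entire data set.

Write $O_F(a)$ and $o_F(a)$ for matrices with Frobenius norm $O_P(a)$ and $o_P(a)$. The operator norm is $\|\cdot\|$, and $X^+$ is the pseudoinverse.

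### 4.1 Properties of the Noise

In (H), neither the pattern nor the errors of our estimators depend on $\mathcal T$. We may therefore take $\mathcal T_{it}=\tau-M_{it}$ with an independent $\tau\sim\mathcal N(0,1)$. In (C) put $\tau=\tau^*$. In both settings $O=\Omega\circ M+\tau Z+E$. We include any randomness used for $M_0$ in $S$.

Both $Z$ and $\Omega$ are functions of $(S,O)$. Multiplying the conditional densities of successive columns shows that the density of $O$ given $(S,U,V,\tau)$ is a constant times
$$\exp\big(-\|O-\Omega\circ(UV^\top)-\tau Z\|_F^2/2\sigma^2\big). \tag{3}$$

Let $\tilde E=\Omega\circ E$. Given $(S,U,V,\tau)$, the columns of $Z$ and $\Omega$ are predictable. Hence $x^\top\tilde Ey$ is $\sigma$-sub-Gaussian for fixed unit vectors $x,y$, and a net argument gives $\|\tilde E\|=O_P(\sqrt n)$. If the vectors $c_t$ are predictable and $\|c_t\|\le C\|Z_t\|$, then
$$\sum_t\langle c_t,E_t\rangle=O_P\big(N\sqrt{\log\log n}\big). \tag{4}$$
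To see this, fix a power of two $m\le2n^2$ and stop the sum before $\sum_{s\le t}\|Z_s\|^2$ exceeds $m$. The stopped sum is $O(\sqrt m)$-sub-Gaussian. Now take a union bound over the $O(\log n)$ values of $m$. If $N$ has a deterministic order, one value suffices. It follows also that $\|QE\|=O_P(\sqrt n)$.

Define
$$\Lambda_i=\sum_t\Omega_{it}v_tv_t^\top,\quad \Gamma_t=\sum_i\Omega_{it}u_iu_i^\top,\quad e_i=\Lambda_i^{-1}\sum_t\tilde E_{it}v_t,\quad d_t=\Gamma_t^{-1}\sum_i\tilde E_{it}u_i .$$
Let $e$ and $d$ be the matrices with rows $e_i$ and $d_t$. Assumption 1, applied to tangent matrices supported on one row or column, gives $\Lambda_i,\Gamma_t\succeq c'nI$. Hence $e,d=O_F(1)$. In martingale bounds we set to zero any term in which $\Gamma_t$ violates this inequality. The truncation is predictable and changes nothing with probability tending to one.

### 4.2 Linearization

**Lemma 1.** The error $D=\hat M-M$ satisfies
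$$D=O_F(\sqrt n),\qquad P_{T^\perp}D=O_F(1),\qquad P_TQ(D-E)=O_F(1).$$

*Proof.* Suppose $\|X\|\le\sigma_r(M)/4$. Put $M'=\mathrm{SVD}_r(M+X)$, $\Delta=M'-M$ and $R=X-\Delta$. Weyl's inequality gives $\|R\|\le\|X\|$, $\|\Delta\|\le2\|X\|$ and $\sigma_r(M')\ge\sigma_r(M)/2$.

Since $M'^\top R=0$ and $RM'^\top=0$, we have $M^\top R=-\Delta^\top R$ and $RM^\top=-R\Delta^\top$. Thus $\|P_TR\|_F\le C\|X\|^2/n$. The matrix $P_{T^\perp}\Delta=P_{T^\perp}(\Delta M'^+\Delta)$ obeys the same bound. Therefore $\|\Delta-P_TX\|_F\le C\|X\|^2/n$.

With $D_k=M_k-M$, the iteration becomes
$$D_{k+1}=P_T(PD_k+QE)+\rho_k,\qquad \|\rho_k\|_F\le C(\|D_k\|_F+\|QE\|)^2/n .$$
Assumption 1(b) gives $\|P_TP\|\le\sqrt{1-c^2}$. Starting from $D_0=o_F(n)$, induction yields $\|D_{k+1}\|_F\le q\|D_k\|_F+C\|QE\|$ for a constant $q<1$.

Uniformly over $k\ge\log^2n$, we thus have $D_k=O_F(\sqrt n)$ and $\rho_k=O_F(1)$. From then on $\|D_{k+1}-D_k\|_F\le q\|D_k-D_{k-1}\|_F+O_P(1)$, so the final increment is $O_F(1)$. Hence $D=P_T(PD+QE)+O_F(1)$. Projecting onto $T^\perp$ and $T$ completes the proof. ∎

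### 4.3 The Main Lemma

Let $\mathcal G=\sigma(S,\tau,V,O)$. This σ-field contains everything the algorithm ever sees.

**Lemma 2 (The main lemma).** On an extended probability space,
$$e=g+O_F\big(\sqrt{J/n}\big),$$
where, given $\mathcal G$, the rows $g_i$ are independent $\mathcal N(0,\sigma^2\Lambda_i^{-1})$. Consequently, with $K=1+\sqrt{\min(J,n)}$, every $\mathcal G$-measurable matrix $X$ with $n$ rows satisfies
$$\|X^\top e\|_F=O_P(K/\sqrt n)\,\|X\|_F. \tag{5}$$

*Proof.* The matrix $\bar U=U+e$ has rows $\bar u_i=\Lambda_i^{-1}\sum_t\Omega_{it}(O_{it}-\tau Z_{it})v_t$, so it is $\mathcal G$-measurable. Work on the $\mathcal G$-measurable event that all $\Lambda_i\succeq c'nI$.

By (3), the conditional law $\mu$ of $U$ has density proportional to $p$ with respect to the Gaussian law $\nu=\bigotimes_i\mathcal N(\bar u_i,\sigma^2\Lambda_i^{-1})$. For a Gaussian $\nu$ with covariance at most $aI$, the inequalities of Talagrand (1996) and Gross (1975) bound the quadratic Wasserstein distance:
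$$\mathcal W_2^2(\mu,\nu)\le2a\,\mathrm{KL}(\mu\|\nu)\le a^2\int\Big\|\nabla\log\frac{d\mu}{d\nu}\Big\|^2d\mu .$$
Here $a=O(1/n)$. An optimal coupling therefore gives
$$\mathbb E\big[\|e-g\|_F^2\mid\mathcal G\big]\le Cn^{-2}\,\mathbb E\big[\|\nabla\log p(U)\|_F^2\mid\mathcal G\big]=O_P(J/n).$$
Since $\mathbb E[\|X^\top g\|_F^2\mid\mathcal G]\le C\|X\|_F^2/n$, we obtain (5) for $J\le n$. For $J>n$, use $e=O_F(1)$. ∎

### 4.4 Applying the Main Lemma

**Lemma 3.** Let $L=eV^\top+Ud^\top$. Then $P_T(\Omega\circ(L-E))=O_F(K)$.

*Proof.* Put $Y=\Omega\circ(L-E)$. We have $\|P_TY\|_F\le C(\|YV\|_F+\|Y^\top U\|_F)/\sqrt n$.

By the definition of $e_i$, row $i$ of $YV$ equals $(\sum_t\Omega_{it}v_td_t^\top)u_i$. Given $(S,U,V,\tau)$, the sum is a martingale with second moment at most $C\|V\|_F^2/n$. Hence $YV=O_F(\sqrt n)$.

Likewise, row $t$ of $Y^\top U$ equals $(\sum_i\Omega_{it}u_ie_i^\top)v_t$. Substitute $u_i=\bar u_i-e_i$. Let $X$ have columns indexed by pairs $(t,j)$ and entries $\|v_t\|\Omega_{it}\bar u_{ij}$. This matrix is $\mathcal G$-measurable and is $O_F(n)$. By (5),
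$$\|Y^\top U\|_F\le\|X^\top e\|_F+\|V\|_F\|e\|_F^2=O_P(K\sqrt n).\qquad∎$$

### 4.5 Putting It All Together

Let $x=\hat\tau-\tau^*$, so that $xN^2=\langle Z,E-D\rangle$. In (H), $Q$ is multiplication by $\Omega$, and $P_TQ$ has a bounded inverse on $T$. In (C), $Q(D-E)=D-E+xZ$. Lemmas 1 and 3 thus give
$$D=L+O_F(K)\ \text{ in (H)},\qquad D=L-xP_TZ+O_F(K)\ \text{ in (C)}. \tag{6}$$
Hence $xN^2$ in (H), and $x\|P_{T^\perp}Z\|_F^2$ in (C), equals
$$\langle Z,E-Ud^\top\rangle-\langle ZV,e\rangle+O_P(KN).$$
The first term has the form (4), with $c_t=Z_t-\Omega_t\circ(U\Gamma_t^{-1}U^\top Z_t)$. The second is $O_P(KN)$, by (5) with $X=ZV$. Since $\|P_{T^\perp}Z\|_F\ge cN$ in (C), Theorem 1 follows. ∎

## 5 Proof of Theorem 2

We move the parameters in a data-dependent direction that changes the ATT by $z$ standard errors, and compute the change in the posterior density. The answer will force the limit law to be normal.

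Let $s_U$ and $s_V$ be the matrices whose rows are the scores at the $u_i$ and $v_t$. If a density $q$ has a Lipschitz score $s$, then $\int q(v+y)\,dv=1$ implies $\mathbb Ee^{y^\top s}\le e^{C\|y\|^2}$. So the scores are centered and sub-Gaussian, $J=O(1)$, and $s_U,s_V=O_F(\sqrt n)$. Integration by parts gives $\mathbb E[vs^\top]=-I$.

The likelihood (3) is symmetric in $U$ and $V$. Lemma 2 therefore also holds for $d$, conditionally on $\sigma(S,\tau,U,O)$.

### 5.1 Properties of the Weights

By Lemma 1, $\|P_{\hat T}-P_T\|=O_P(n^{-1/2})$, so Assumption 1(b) holds on $\hat T$ with a smaller constant. With probability tending to one, (1) then has a unique solution, and
$$A,B=O_F(N/\sqrt n),\qquad\|W\|_F\asymp N,\qquad\langle W,Z\rangle\asymp N^2,\qquad\hat\kappa=O_P(N).$$

Since $U^\top U/n=I+O_P(n^{-1/2})$, there is an orthogonal $H$ with $\hat UH-U=O_F(1)$ and $\hat VH-V=O_F(1)$. Multiplying $\hat U,\hat V,A,B$ by $H$ leaves (2) unchanged, so we take $H=I$. Where measurability of $A$ or $B$ matters, we prove a matrix identity before rotating.

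Define $\hat\Gamma_t$ like $\Gamma_t$, using $\hat U$. Uniformly in $i$ and $t$, each of the differences
$$\hat\Lambda_i^{-1}\hat V^\top-\Lambda_i^{-1}V^\top,\quad \hat\Gamma_t^{-1}\hat U^\top-\Gamma_t^{-1}U^\top,\quad \hat U^+-U^+,\quad\hat V^+-V^+\quad\text{is }O_F(1/n). \tag{7}$$

Theorem 1 and (6) give $D=L+o_F(\sqrt n)$. By (5), $U^\top e=\bar U^\top e-e^\top e=O_F(1)$, and symmetrically $V^\top d=O_F(1)$. Hence
$$D(V^+)^\top=e+o_F(1),\qquad U^+D=d^\top+o_F(1). \tag{8}$$
By (7), the same holds with $\hat V^+$ and $\hat U^+$.

Now $M=(\hat M-D)M^+(\hat M-D)$ and $W\perp\hat T$. Together with (8) and (5), this gives
$$\langle W,M\rangle=\langle W,DM^+D\rangle=\langle W,ed^\top\rangle+o_P(N)=o_P(N).$$
Therefore
$$\langle W,O\rangle-\tau^*\langle W,Z\rangle=\langle W,E\rangle+o_P(N). \tag{9}$$

### 5.2 Three Second-Order Terms

**Lemma 4.** Let $\kappa'=\sum_{i,t}\Omega_{it}a_i^\top\Gamma_t^{-1}u_i$. Up to errors $o_P(N)$,
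$$\langle\tilde EB,e\rangle=\sigma^2\hat\kappa,\qquad\langle\tilde E^\top A,d\rangle=\sigma^2\kappa',\qquad\langle B,s_V\rangle=\kappa'.$$

*Proof.* For the first claim, use the unrotated $B$, which is $\mathcal G$-measurable. The matrix $\bar E=\Omega\circ(E-eV^\top)$ is also $\mathcal G$-measurable, and $\|\bar E\|=O_P(\sqrt n)$. Put $K_i=\sum_t\Omega_{it}b_tv_t^\top$, so that $\max_i\|K_i\|=O_P(N)$. Then
$$(\tilde EB)^\top e=(\bar EB)^\top e+\sum_iK_ie_ie_i^\top .$$
The first term is $O_F(N/\sqrt n)$ by (5). By Lemma 2, replacing $e$ with $g$ in the sum costs $O_F(N/\sqrt n)$. Given $\mathcal G$, the new sum has mean $\sigma^2\sum_iK_i\Lambda_i^{-1}$ and standard deviation $O_P(N/\sqrt n)$. Rotating, taking the trace and using (7) proves the first claim. The second is symmetric.

For the third claim, the equation $W^\top\hat U=0$ reads
$$b_t=\hat\Gamma_t^{-1}\hat U^\top\big(Z_t-\Omega_t\circ(A\hat v_t)\big).$$
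By (7), removing the hats changes $B$ by $O_F(N/n)$, and changes $\langle B,s_V\rangle$ by $o_P(N)$. Writing $s_t$ for the score at $v_t$, we get
$$\langle B,s_V\rangle-\kappa'=\sum_ts_t^\top\Gamma_t^{-1}U^\top Z_t-\sum_ia_i^\top\Big[\sum_t\Omega_{it}(v_ts_t^\top+I)\Gamma_t^{-1}\Big]u_i+o_P(N).$$
Condition on $(S,\tau,U)$ and reveal $(v_t,E_t)$ at time $t$. Then $Z_t$, $\Omega_t$ and $\Gamma_t$ are predictable. The argument for (4) bounds the first sum by $O_P(N\sqrt{(\log\log n)/n})$. Each bracket is a martingale with second moment $O(1/n)$. By Cauchy–Schwarz, the second sum is $O_P(\|A\|_F)=o_P(N)$. ∎

### 5.3 Shifting the Posterior

Fix the data $(S,O)$ and regard $E$ as a function of $\theta=(U,V,\tau)$. Define
$$\psi(U)=\langle A\hat U^+U,s_U\rangle,\qquad G_n(\theta)=\frac{\langle W,E\rangle+\sigma^2(\hat\kappa-\psi(U))}{\sigma\|W\|_F}.$$

**Lemma 5.** We have $G_n\Rightarrow\mathcal N(0,1)$. If $X_n$ is any function of $(S,O)$ with values in $[-\infty,\infty]$, then every joint subsequential limit of $(G_n,X_n)$ has independent coordinates.

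*Proof.* Fix $z\in\mathbb R$. Put $\lambda=z\sigma/\|W\|_F$, $\alpha=\lambda A\hat U^+$ and $\beta=\lambda B\hat V^+$. These do not depend on the rotation, so they are functions of the data. Both $\alpha$ and $\beta$ have rank at most $r$ and are $O_F(1/n)$. Define
$$\Phi(U,V,\tau)=\big((I-\alpha)U,\ (I-\beta)V,\ \tau+\lambda\big).$$
On the vanishing event where $\Phi$ is undefined or singular, replace it by the identity. Let $\Pi$ be the posterior density of $\theta$, and put $R=|\det\Phi|\,\Pi(\Phi\theta)/\Pi(\theta)$. A change of variables gives, for every bounded continuous $\varphi\ge0$,
$$\mathbb E\big[\varphi(G_n(\Phi\theta),X_n)\,R\big]=\mathbb E\big[\varphi(G_n(\theta),X_n)\big]. \tag{10}$$

We now compute $\log R$. The determinant is $1+O_P(1/n)$.

*Likelihood.* Since $\alpha\hat M=\lambda A\hat V^\top$ and $\hat M\beta^\top=\lambda\hat UB^\top$, the mean in (3) changes by
$$Y=\lambda W+\Omega\circ(\alpha D+D\beta^\top+\alpha M\beta^\top)=\lambda W+O_F(n^{-1/2}).$$
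Using (8), the bound $\|\tilde E\|=O_P(\sqrt n)$, and then Lemma 4,
$$\begin{aligned}\langle E,Y\rangle&=\lambda\big(\langle W,E\rangle+\langle\tilde E^\top A,d\rangle+\langle\tilde EB,e\rangle\big)+o_P(1)\\&=\lambda\big(\langle W,E\rangle+\sigma^2\kappa'+\sigma^2\hat\kappa\big)+o_P(1).\end{aligned}$$
The log-likelihood changes by $\langle E,Y\rangle/\sigma^2-z^2/2+o_P(1)$.

*Prior.* The scores are Lipschitz, $\alpha U$ and $\beta V$ are $O_F(n^{-1/2})$, and $\lambda\to0$ in probability. So the log prior changes by
$$-\lambda\psi(U)-\lambda\langle B,s_V\rangle+o_P(1)=-\lambda\psi(U)-\lambda\kappa'+o_P(1).$$

The two terms in $\kappa'$ cancel, which is why the law of the time factors need not be estimated. We conclude that
$$\log R=zG_n-z^2/2+o_P(1).$$
The Lipschitz property also gives $\psi((I-\alpha)U)=\psi(U)+o_P(N)$. Since $\Phi$ replaces $E$ by $E-Y$, we have $G_n(\Phi\theta)=G_n(\theta)-z+o_P(1)$.

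*The limit.* Since $\mathbb ER=1$, taking $z=\pm1$ shows that $G_n$ is tight. Let $(G,X)$ be a joint subsequential limit. Fatou's lemma in (10) gives
$$\mathbb E\big[\varphi(G-z,X)\,e^{zG-z^2/2}\big]\le\mathbb E\varphi(G,X)\quad\text{for all }z. \tag{11}$$
Multiply the law of $(G,X)$ by $e^{y^2/2}$, where $y$ is the first coordinate, and call the result $\nu$. Inequality (11) says that every translate of $\nu$ in $y$ is dominated by $\nu$. Using both $z$ and $-z$, we see that $\nu$ is translation invariant in $y$. It is therefore the product of Lebesgue measure and a finite measure. Thus $G$ is standard normal and independent of $X$. ∎

### 5.4 Estimating the Correction

**Lemma 6.** We have $\hat\sigma\to\sigma$ in probability. In the situation of Theorem 2(a), with $s=\nabla\log\pi$, we also have $\sum_i\|\hat s(\hat u_i)-s(u_i)\|^2=o_P(n)$.

*Proof.* We have $Q(O-\hat M)=\tilde E+O_F(\sqrt n)$. The difference $\|\tilde E\|_F^2-\sigma^2\|\Omega\|_F^2$ is a martingale of size $O_P(n)$. Moreover
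$$c'n^2\le\|\Omega\circ M\|_F^2\le\|\Omega\|_F\Big(\sum_{i,t} M_{it}^4\Big)^{1/2},$$
so $n/\|\Omega\|_F=O_P(1)$. This proves the first claim.

Let $p_h$ be the convolution of $\pi$ with the kernel, and put $s_h=\nabla p_h/(p_h+h)$. By Fourier inversion, the kernel estimate built from the true $u_i$ is uniformly within $O_P(n^{-1/2}h^{-r-1})$ of $p_h$, and likewise for gradients. Using the $\hat u_i$ adds $O_P(n^{-1/2}h^{-r-2})$. The Lipschitz constant of $s_h$ is at most a power of $1/h$. Hence $\sum_i\|\hat s(\hat u_i)-s_h(u_i)\|^2=O_P(\log^Cn)$.

It remains to show that $s_h\to s$ in $L^2(\pi)$. The convergence holds almost everywhere, since $\pi$ and $\nabla\pi$ are integrable. Jensen's inequality and the Lipschitz score give $p_h\ge e^{-Ch^2}\pi$. Convolution does not increase Fisher information, so
$$\int\|s_h\|^2\pi\le e^{Ch^2}\int\frac{\|\nabla p_h\|^2}{p_h}\le e^{Ch^2}\int\|s\|^2\pi .$$
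Almost everywhere convergence and this bound on the norms imply convergence in $L^2(\pi)$. ∎

### 5.5 Putting It All Together

We have $\psi(U)=\langle A,s_U\rangle+o_P(N)$. By (9) and Lemma 6, $(\tau^c-\tau^*)/\mathrm{se}=G_n+o_P(1)$. Lemma 5 proves (a).

For (b), take $X_n=(\tilde\tau-\tau^c)/\mathrm{se}$. Every subsequential limit of $(\tilde\tau-\tau^*)/\mathrm{se}$ has the form $G+X$ with independent terms. Such a sum satisfies $\mathbb P(|G+X|\le x)\le\mathbb P(|G|\le x)$.

For (c), note that $\|s_U\|_F^2=nJ+o_P(n)$. Thus $|\psi(U)|\le\sqrt{n\bar J}\|A\|_F+o_P(N)$, and (9) with Lemma 5 gives the coverage.

Finally, let $\tau^*$ be fixed and $\|W\|_F/w_n\to1$. Stop treatment before $N$ exceeds $Cw_n$. For large $C$ this changes nothing with probability tending to one. Take $\lambda=z\sigma/w_n$. The likelihood ratios between the laws of $(S,U,V,O)$ under $\tau^*$ and $\tau^*+\lambda$ have bounded second moments. The laws are thus mutually contiguous, and our hypotheses hold under both.

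The change of variables now carries one model to the other, with no prior term for $\tau$. Let $\mu_0$ and $\mu_z$ be subsequential limit laws of $G_n$ in the two models. Running the argument for (11) in both directions gives
$$\int\varphi(y-z)e^{zy-z^2/2}d\mu_0\le\int\varphi\,d\mu_z,\qquad\int\varphi(y+z)e^{-zy-z^2/2}d\mu_z\le\int\varphi\,d\mu_0 .$$
Take $\varphi=1$ in the first inequality, and let $\varphi$ increase to $e^{zy}$ in the second. This gives $\int e^{zy}d\mu_0=e^{z^2/2}$ for all $z$. Hence $\mu_0=\mathcal N(0,1)$, and (a) and (c) follow as before. ∎

## 6 Conclusion

In a low-rank panel, the damage an assignment algorithm can do is limited by what it knows about the loadings beyond the panel. Without private information, one explicit correction restores the inference available for a fixed pattern. With it, the unavoidable loss is a factor $\sqrt J$.

Our results assume strong factors, known rank and homoskedastic Gaussian noise. The last assumption is stronger than FLP's, and it is used essentially in (3), where it makes the least squares loadings sufficient statistics. For other noise laws we expect that an efficient estimator of the loadings must take their place. We leave this open.

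## Appendix A. Proof of Proposition 1

*A selection function.* Fix an integer $k\ge1/\epsilon$, and let $\phi$ be the standard normal density. We need $\mu\in(0,1/10]$ and an odd function $f$ with $|f|\le1$ such that
$$\int(x-\mu)^j(1+f(x))\phi(x)\,dx=0\quad\text{for all odd }j\le k. \tag{12}$$
Take $f$ to be an odd polynomial of degree at most $k$ on $[-1,1]$, and zero elsewhere. Then (12) is a linear system for its coefficients. At $\mu=0$ the matrix is a nonsingular Gram matrix, and the right side is $O(\mu)$. So any small enough $\mu$, depending only on $k$, works.

*The instances.* Put $\rho^2=2/J$. Let the $u_i$ be i.i.d. $\mathcal N(1,\rho^2)$, and let the algorithm see $S_i=u_i+\mathcal N(0,\rho^2)$. The prior information is $2/\rho^2=J$. In the first half of the panel, $v_t=1$ and nobody is treated.

The first-half average $y_i$ has noise variance $w^2=2/n$. Given $y_i$, the loading is $\mathcal N(m_i,w_1^2)$, where $m_i=\mathbb E[u_i\mid y_i]$ and $w_1^{-2}=w^{-2}+\rho^{-2}$. The variable $X_i=(S_i-m_i)/\sqrt{w_1^2+\rho^2}$ is standard normal and independent of $y_i$. Moreover
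$$u_i=m_i+\zeta X_i+g_i,\qquad \zeta=\frac{w_1^2}{\sqrt{w_1^2+\rho^2}}\asymp\frac{\sqrt J}{n},$$
where $g_i$ is an independent centered Gaussian.

In instance $\pm$, unit $i$ is treated throughout the second half with probability $(1\pm f(X_i))/2$. In that half $v_t=1\pm\zeta\mu$, and the effect is $\tau^*=\mp2\zeta\mu$. Proposition 2 applies to both instances with absolute constants.

*Indistinguishability.* Let $z_i$ indicate treatment, and put $\varepsilon_i=\pm(2z_i-1)$ and $\tilde X_i=\varepsilon_iX_i-\mu$. Since $f$ is odd, $z_i$ is a fair coin independent of $(y_i,\tilde X_i)$, and $\tilde X_i+\mu$ has density $(1+f)\phi$. The second-half average is
$$y_i'=m_i+\zeta\varepsilon_i\tilde X_i+g_i+\mathcal N(0,w^2)\pm\zeta\mu(u_i-1).$$
Deviations from the two half-averages are independent of these variables and have the same law in both instances.

Since $\zeta\le w^2/\rho$, deleting the last term for all units changes each law by Kullback–Leibler divergence at most $n\zeta^2\mu^2\rho^2/(2w^2)\le\mu^2$. After the deletion, the instances differ only in the sign of $\tilde X_i$.

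By (12), $\tilde X_i$ and $-\tilde X_i$ share their first $k$ moments. If two centered $\delta$-sub-Gaussian laws with $\delta\le1/2$ share $k$ moments, their convolutions with $\mathcal N(0,1)$ have $\chi^2$-divergence $O(\delta^{2k+2})$ (Wu and Yang 2020). Here $\delta=O(\zeta/w)=O(n^{-\epsilon/2})$, so the divergence is $o(1/n)$ per unit.

By Pinsker's inequality, the two instances are within total variation distance $\sqrt2\mu+o(1)<1/3$. Their effects differ by $4\zeta\mu$. Le Cam's two-point argument completes the proof. ∎

## Appendix B. Proof of Proposition 2

In this appendix $\Omega_{it}=1-Z_{it}$ in both settings. This suffices, because Assumption 1(b) for (H) implies it for (C).

Condition (i) gives Assumption 1(a). By (ii), every row and column has at least $\gamma n$ untreated entries. Applying (i) with $\eta=\gamma/(2C_0)$ then gives $\Lambda_i,\Gamma_t\succeq c'nI$.

**Lemma 7.** Consider a deterministic sequence of instances satisfying (i) and (ii). Let $x_i,y_t\in\mathbb R^{2r}$ have bounded empirical fourth moments. Suppose that a fixed set of $r$ coordinates of $x_i$ equals $u_i$, and a fixed set of $r$ coordinates of $y_t$ equals $v_t$. If $\sum\Omega_{it}\langle x_i,y_t\rangle^2=o(n^2)$, then $\sum\langle x_i,y_t\rangle^2=o(n^2)$.

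*Proof.* Pass to a subsequence along which the empirical laws of the $x_i$ and $y_t$ converge to $\mu$ and $\nu$, and $n^{-2}\sum\Omega_{it}\delta_{(x_i,y_t)}$ converges to $\omega\le\mu\otimes\nu$. Then $\langle x,y\rangle=0$ for $\omega$-almost all $(x,y)$. Condition (ii) passes to the limit for bounded continuous functions, and by approximation for bounded Borel functions:
$$\int(f(x)-g(y))^2d\omega\ge\gamma\int(f(x)-g(y))^2d\mu\,d\nu. \tag{13}$$

For $j=0,\dots,2r$ in turn, remove the $j$-dimensional subspaces that have positive mass under what remains of $\mu$. At each stage these subspaces intersect in null sets, so there are countably many. This assigns to almost every $x$ a subspace $F_x\ni x$, in such a way that $\mu$ restricted to $\{F_x=F\}$ charges no proper subspace of $F$. Define $F'_y$ from $\nu$ in the same way.

By Fubini's theorem, for $\mu\otimes\nu$-almost all pairs, $\langle x,y\rangle=0$ implies $F_x\perp F'_y$. By (i), the limit laws of the $u_i$ and $v_t$ charge no proper subspace, so $F_x$ and $F'_y$ have dimension at least $r$. Hence $F_x=(F'_y)^\perp$ for $\omega$-almost all pairs.

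Apply (13) with $f=\mathbf 1\{F_x=F\}$ and $g=\mathbf 1\{(F'_y)^\perp=F\}$, for each of the countably many $F$. It follows that $F_x=(F'_y)^\perp$, and so $\langle x,y\rangle=0$, for $\mu\otimes\nu$-almost all pairs. The fourth-moment bounds give uniform integrability, which completes the proof. ∎

*Assumption 1(b).* Suppose no constant $c$ works for all large $n$. Then some deterministic sequence has $\Delta=AV^\top+UB^\top$ with $\|\Delta\|_F=n$ and $\|\Omega\circ\Delta\|_F=o(n)$. Choose the representation with $V^\top B=0$, so that $\|A\|_F,\|B\|_F=O(\sqrt n)$. Put
$$a_i'=-\Lambda_i^{-1}\sum_t\Omega_{it}v_tb_t^\top u_i .$$
Then $\|a_i'\|\le C\|u_i\|$. Also $a_i-a_i'=\Lambda_i^{-1}\sum_t\Omega_{it}\Delta_{it}v_t$, so $\|A-A'\|_F=o(\sqrt n)$. Define $b_t'$ symmetrically. Lemma 7 with $x_i=(a_i',u_i)$ and $y_t=(v_t,b_t')$ gives $\|\Delta\|_F=o(n)$, a contradiction.

*The starting point.* We use exhaustive sampling, as in Arora, Karger and Karpinski (1999). Draw $m=\lceil\log\log n\rceil$ periods independently and uniformly. Consider every assignment to these periods of points from the grid $\{x\in m^{-1}\mathbb Z^r:\|x\|\le m\}$.

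For each assignment, regress every unit's untreated outcomes in the sampled periods on the assigned points. Then set the resulting rows to zero, largest first, until their empirical fourth moment is at most $2C_0$. This produces $n^{o(1)}$ candidates for $U$.

Consider the assignment nearest to the true factors, and a uniformly random unit $i$. By Chebyshev's inequality, the sampled averages of $\Omega_{it}v_tv_t^\top$ and $\tilde E_{it}v_t$ are $\Lambda_i/n+o_P(1)$ and $o_P(1)$. Rounding to the grid adds $o_P(1)$. So all but $o_P(n)$ rows are recovered with error $o_P(1)$.

For any fixed threshold, the rows with norm below it contribute at most $C_0+o_P(1)$ to the fourth moment, so they survive the truncation. Hence only $o_P(n)$ rows are set to zero. By the fourth-moment bounds, this candidate equals $U+o_F(\sqrt n)$. Build candidates for $V$ in the same way.

Let $M_0=XY^\top$ minimize $\|\Omega\circ(O-XY^\top)\|_F$ over pairs of candidates. Uniformly over such pairs, $\langle\tilde E,XY^\top-M\rangle=O_P(n^{3/2})$. Comparison with the good pair gives $\|\Omega\circ(M_0-M)\|_F=o_P(n)$. Lemma 7, applied to the rows of $(U,X)$ and $(V,-Y)$, yields $\|M_0-M\|_F=o_P(n)$. The total running time is $n^{2+o(1)}$. ∎
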